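# Structure learning with stochastic differential equations is tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding which variables drive which in a nonlinear dynamical system is a combinatorial problem. With $D$ variables and up to $k$ parents each, exhaustive search takes time of order $D^{k+1}$. Wang, Jennings and Gong (2024) showed that the graph of a stochastic differential equation (SDE) with diagonal noise is identifiable, but gave no guarantee that it can be found efficiently. We prove that it can. For every stable, smooth SDE with diagonal noise, bounded degree and edges of non-vanishing strength, our algorithm MALT recovers the whole directed graph from $O(\log D)$ noisy, irregularly spaced observations of one trajectory in $O(D^2\log D)$ operations. The degree enters only through the constants. Drift and diffusion are nonparametric, arbitrary feedback is allowed, and we assume no mixing, faithfulness or incoherence. The observation time has optimal order in $D$. In contrast, the discrete-time models built from the same drifts and diffusions require $D^{\Omega(k)}$ statistical queries. The main step is a structure theorem showing that local search repairs the edges that pairwise statistics miss.

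## 1 Introduction

Time series in biology, neuroscience and finance often record many variables, each of which responds directly to only a few others. Structure learning aims to find these few. SCOTCH (Wang et al., 2024) models such data as noisy observations of an SDE with diagonal diffusion, and fits a distribution over graphs by variational inference. Its authors argue that continuous time is a better basis for structure learning than discrete time, and support this with identifiability theorems and experiments.

Identifiability leaves two obstacles. (i) A nonlinear mechanism can behave like a parity, so that no proper subset of its parents predicts the child. This defeats greedy selection and appears to force a search over all parent sets. (ii) A large nonlinear network may mix very slowly, so a short trajectory need not resemble the stationary law.

We show that in continuous time both obstacles can be overcome. Our contributions are:

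1. We introduce a **M**ixing-free **A**lgorithm for **L**earning **T**opology (MALT). It recovers the graph exactly, and the mechanisms to any fixed accuracy, from $O(\log D)$ observations in $O(D^2\log D)$ operations (Theorem 4.2).
2. We prove the structure theorem behind it (Theorem 4.1). MALT begins with pairwise tests, which can miss strong edges completely. The theorem says that, for most variables with missing parents, all the parents lie within bounded distance in the graph found so far.
3. We show that the observation time has optimal order, and that the corresponding discrete-time problem is hard for statistical query algorithms (Propositions 4.3 and 4.4).

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, $[P,Q]=PQ-QP$ for a commutator, and
$$|\varphi|_*=\sup_z e^{-\|z\|}|\varphi(z)|.$$
Functions are identified with the corresponding multiplication operators.

**Latent SDE.** As in Wang et al. (2024), the state and the observations are
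$$dZ_j=f_j(Z)\,dt+g_j(Z)\,dW_j\quad(1\le j\le D),\qquad X(t_i)=Z(t_i)+\epsilon_i .\tag{1}$$
The $W_j$ are independent Brownian motions, independent of $Z(0)$. The times $0=t_0<\dots<t_I=T$ are deterministic. With $a_j=g_j^2$, the generator is
$$\mathcal L=\sum_l\mathcal L_l,\qquad \mathcal L_l=\tfrac12a_l\partial_l^2+f_l\partial_l ,$$
and $P_t$ denotes the transition semigroup.

**Signature graph.** The graph $G$ has the edge $i\to j$ if $\partial_if_j\not\equiv0$ or $\partial_ig_j\not\equiv0$. Cycles and self-loops are allowed. The *family* of $j$ is $F_j=\mathrm{pa}(j)\cup\{j\}$. Distance in $G$, ignoring directions, is $d_G$.

**Euler SEM.** The discrete-time structural equation model with unit step is
$$X_j(t+1)=X_j(t)+f_j(X(t))+g_j(X(t))\,\zeta_j(t),$$
with independent standard Gaussian $\zeta_j(t)$ (Sokol and Hansen, 2014). It is a special case of Rhino (Gong et al., 2023).

**Statistical queries.** A query of window $w$ and tolerance $\tau$ is a function of $w$ consecutive observations with values in $[-1,1]$. The answer may be any number within $\tau$ of its stationary mean (Kearns, 1998).

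## 3 MALT: efficient structure learning for continuous time series

Fix an integer $k\ge1$ and constants $\Lambda\ge1$, $\theta>0$.

**Assumption 1 (Smooth mechanisms).** The functions $f_j,g_j$ are $C^{12}$, with all partial derivatives of orders $1$ to $12$ bounded by $\Lambda$. Moreover $|f_j(0)|\le\Lambda$ and $1/\Lambda\le g_j\le\Lambda$.

**Assumption 2 (Sparse graph, visible edges).** Each vertex is adjacent to at most $k$ others. For every edge $i\to j$ there is a point $z$ with $\|z\|\le\Lambda$ and $|\partial_if_j(z)|+|\partial_ig_j(z)|\ge\theta$.

**Assumption 3 (Stability).** For each $j$ there is a $C^2$ function $\Phi_j(z)\ge e^{|z_j|}$ with $\mathcal L\Phi_j\le\Lambda-\Phi_j/\Lambda$ and $\mathbb E\Phi_j(Z(0))\le\Lambda$.

**Assumption 4 (Measurement noise).** The vectors $\epsilon_i$ are centred, mutually independent and independent of $Z$. Their coordinates have variance at most $\Lambda$.

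Assumption 3 keeps each coordinate from escaping, and permits any number of metastable states. Section 6 gives a simple sufficient condition. The algorithm knows neither the $\Phi_j$ nor the law of the noise.

### 3.1 Pairwise screening

Define
$$\beta_j=\frac{f_j}{a_j},\qquad \Omega_{ij}=\partial_i\beta_j-\partial_j\beta_i,\qquad v_j=\tfrac12a_j(\partial_j\beta_j+\beta_j^2),\qquad V=\sum_jv_j .$$
A pair $i\ne j$ has three *scores*:
$$\sigma_1=\max(|\partial_ia_j|_*,|\partial_ja_i|_*),\qquad\sigma_2=|\Omega_{ij}|_*,\qquad\sigma_3=|\partial_i\partial_jV|_* .$$
The pair is *$\eta$-quiet* if all three are at most $\eta$.

The scores can be probed using coordinates $i$ and $j$ alone. Put $J_i=[\mathcal L,z_i]=a_i\partial_i+f_i$, so that $J_i1=f_i$ and $[J_i,z_i]=a_i$. Let
$$Q_1=[J_i,a_j],\qquad Q_2=[J_i,J_j],\qquad Q_3=[J_i,[J_j,\mathcal L]],\qquad q_s=Q_s^2\,1 .$$
Each of $f_j,a_j,q_1,q_2,q_3$ is a fixed linear combination of *words*
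$$w=p_0\mathcal Lp_1\mathcal L\cdots\mathcal Lp_r1,\qquad r\le6,$$
where the $p_u$ are monomials in $z_i,z_j$. Replacing $\mathcal L$ by $(P_\Delta-1)/\Delta$ suggests estimating $w(Z(m))$ by
$$Y^w_m=\Delta^{-r}\sum_{e\in\{0,1\}^r}(-1)^{r-e_1-\dots-e_r}\prod_{u=0}^rp_u\big(Z(m+(e_1+\dots+e_u)\Delta)\big).\tag{2}$$
We extend (2) linearly to combinations of words.

Cut the trajectory into $n$ blocks of length $N+1$, and measure time from the start of each block. A block votes for test $s$ on the ordered pair $(i,j)$ if
$$N^{-1}\sum_{m=1}^NY^{q_s}_m>\gamma_s .$$
The test *fires* if most blocks vote for it. The undirected graph $H$ joins $i$ and $j$ if some test fires in either order.

In all statistics, $Z(t)$ is replaced by $\hat Z(t)$. This is the mean of $\lceil\delta^{-1/2}\rceil$ observations, one from each of that many consecutive intervals of length $\delta$ after $t$.

### 3.2 Local search

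A *candidate* for vertex $j$ is a triple $c=(S,\varphi,\psi)$. Here $|S|\le k+1$, and $\varphi,\psi$ are functions of $z_S$ from a fixed finite dictionary (Appendix A.3). Its loss on a block is
$$\ell(c)=\frac1N\sum_{m=1}^N\Big[\varphi^2-2\varphi Y_m^{f_j}+\psi^2-2\psi Y_m^{a_j}\Big],$$
with $\varphi,\psi$ evaluated at $Z(m)$. We say that $c$ *beats* $c'$ if $\ell(c')-\ell(c)>\gamma_0$ on most blocks.

> **Algorithm 1 (MALT).**
>
> 1. Compute $H$. Abort if it has a vertex of degree above $k^2$. Set every $S_j=\emptyset$.
> 2. Repeat $\lfloor\log_2D\rfloor+1$ times:
>    - Call $i$ *popular* if $i\in S_j$ for more than $2k$ vertices $j\ne i$.
>    - Let $\Gamma$ consist of $H$ and all pairs $\{i,j\}$ with $i\in S_j\setminus\{j\}$ and $i$ not popular.
>    - For each $j$, compare all candidates whose set lies within $\Gamma$-distance $R$ of $j$. Let $(S_j,\hat f_j,\hat a_j)$ be an unbeaten one with a smallest set, or any candidate if all are beaten.
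> 3. Return $(S_j,\hat f_j,\hat a_j)_{j\le D}$.

### 3.3 The role of continuous time

Relative to the driftless equation, the log-likelihood of a path is
$$\sum_j\int\beta_j(Z)\circ dZ_j-\int V(Z)\,dt,$$
where $\circ$ denotes the Stratonovich integral. Up to boundary terms, this depends on the drift only through $\Omega$ and $V$.

Suppose all scores vanish across some cut of the vertices. Replacing one side by an independent copy then changes the expected log-likelihood by a bounded amount. But if a true edge crosses the cut, the replacement spoils the prediction of its child, at a cost that grows linearly in time. So no edge crosses the cut.

In general $H$ has no useful cut. We therefore cut each family separately, and show that almost all these local cuts are compatible.

## 4 Theoretical considerations of MALT

We address three questions: why local search makes progress, what MALT achieves, and whether its observation time or its use of continuous time can be avoided. All proofs are in Appendix A.

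### 4.1 Missed edges are mostly short

For an undirected graph $\Gamma$, let $B_r(\Gamma)$ be the set of vertices that have a parent at $\Gamma$-distance greater than $r$.

**Theorem 4.1 (Contraction).** *Suppose Assumptions 1–3 hold. For every $\rho>0$ there are $\eta>0$ and $R$, depending only on $(k,\Lambda,\theta,\rho)$, with the following property. If $\Gamma$ is any graph in which all pairs at distance greater than $2$ are $\eta$-quiet, then*
$$|B_R(\Gamma)|\le\rho\,|B_1(\Gamma)|.$$

The bound is relative to $|B_1(\Gamma)|$ rather than $D$. It can therefore be iterated until no error remains.

### 4.2 Exact recovery

**Theorem 4.2 (Tractability).** *For all $k,\Lambda,\theta$ and $\varepsilon>0$ there are constants $C,\delta>0$ and tuning parameters for MALT with the following property. Let $D\ge2$ and $\alpha\in(0,\frac12)$, and let (1) satisfy Assumptions 1–4. Suppose $T\ge C\log(D/\alpha)$ and all gaps $t_{i+1}-t_i$ are at most $\delta$. Then, with probability at least $1-\alpha$,*
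$$S_j=\mathrm{pa}(j),\qquad|\hat f_j-f_j|_*\le\varepsilon,\qquad|\hat a_j-g_j^2|_*\le\varepsilon\qquad\text{for every }j .$$
*MALT uses at most $C\log(D/\alpha)$ observations and $CD^2\log(D/\alpha)$ arithmetic operations. Of its parameters, only the number of blocks depends on $D$ and $\alpha$.*

In particular, the required sampling rate does not grow with $D$.

### 4.3 Lower bounds

In the next two results, $\theta\le1$ and $\Lambda$ is large enough in terms of $k$.

**Proposition 4.3 (Observation time).** *Any procedure that recovers $G$ with probability at least $1-\alpha\ge\frac12$ for all systems satisfying Assumptions 1–3 needs $T\ge\log\frac{D-1}{4\alpha}$, even if it sees the whole path without noise.*

Thus denser sampling on a fixed horizon cannot drive the error to zero. The fixed-horizon consistency statement of Wang et al. (2024, Theorem 4.3) therefore cannot hold for edges that enter only through the drift. We do not use it.

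**Proposition 4.4 (Discrete time is hard).** *There are $\binom{D-1}{k}$ pairs $(f,g)$ satisfying Assumptions 1–3 with the following property. For a uniformly random pair, any algorithm that makes $q$ statistical queries of window $w$ and tolerance $\tau$ to its Euler SEM can be answered so that it finds $G$ with probability at most*
$$\big(1+q\,e^{4w}\tau^{-2}\big)\Big/\binom{D-1}{k}.$$

By comparison, MALT uses the data only through the frequencies of $O(D^2)$ events, each determined by a window of constant length.

## 5 Related work

**Discrete time and discrete states.** From independent samples, learning order-$k$ Markov random fields takes time $D^{O(k)}$ and contains the noisy parity problem (Klivans and Meka, 2017). The observation that trajectories make learning easier goes back to Bshouty et al. (2005) and Bresler et al. (2018). The closest result to ours is by Gaitonde, Moitra and Mossel (2025). They learn bounded-degree binary random fields from Glauber dynamics in nearly quadratic time. Tirukkonda and Dasarathy (2026) give mixing-free guarantees for Gaussian Glauber dynamics. These methods exploit windows in which a few sites update while their neighbours stand still. A diffusion has no such windows, and our dynamics need not be reversible. Proposition 4.4 adapts the argument of Blum et al. (1994).

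**Continuous time.** Support recovery for high-dimensional diffusions has been studied for linear or parametric drifts, under conditions on the stationary design (Bento et al., 2010; Marushkevych et al., 2025). The neural methods of Bellot et al. (2022) and Wang et al. (2024) require solving a nonconvex problem. Constraint-based methods (Manten et al., 2025; Boeken and Mooij, 2026) search over conditioning sets. Short-time statistics have been used to infer links from partial measurements, for example by Tyloo et al. (2021). We know of no earlier algorithm for nonparametric SDEs that recovers the full graph with an exponent of $D$ independent of $k$.

**Techniques.** For additive noise, $\Omega$ and $\nabla V$ are the reciprocal characteristics of Krener (1988) and Clark (1991), which determine the bridges of a diffusion. We also use anchored decompositions (Kuo et al., 2010). Locally consistent distributions with no global counterpart are familiar from Sherali–Adams lower bounds (Charikar et al., 2009).

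## 6 Examples

**Networks with decay.** Suppose Assumption 1 and the degree bound hold, $\mathbb Ee^{|Z_j(0)|}$ is uniformly bounded, and
$$\operatorname{sign}(z_j)f_j(z)\le b-\lambda|z_j|+\mu\max_{i\in F_j\setminus\{j\}}|z_i|,\qquad\lambda>\mu\ge0 .\tag{3}$$
Then Assumption 3 holds with $\Lambda$ independent of $D$ (Appendix A.5). This covers linear decay plus arbitrary bounded smooth interactions, as in models of gene regulation and recurrent neural networks. The interactions need not be weak.

**An edge that screening misses.** Let $g=1$ and $f(z)=-Mz$, where $M$ is the symmetric $3\times3$ matrix with diagonal entries $3$, $M_{13}=M_{23}=1$ and $M_{12}=-\frac16$. Then $\Omega=0$ and $\partial_1\partial_2V=(M^2)_{12}=0$. All scores of the pair $\{1,2\}$ vanish, although each variable is a parent of the other.

## 7 Conclusion

Sparse nonlinear SDEs with diagonal noise can be learned from one short, noisy trajectory in nearly quadratic time, although their discrete-time counterparts are hard for statistical queries. Three limitations remain. First, the constants from our proof are very large, so the theorem settles the dependence on $D$ without yet giving a practical method. Second, we bound the number of children as well as the number of parents. Third, every variable must be measured.

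## Appendix A: Proofs

### A.1 Definitions and basic estimates

Constants $c,C>0$ may change from line to line. They depend only on $(k,\Lambda,\theta)$ and on any subscripts, and never on $D$.

**Moments.** For a nonempty set $A$ of boundedly many vertices, put
$$\Phi^A=\sum_l(2k)^{-d_G(l,A)}\Phi_l\ge1 .$$
The weights sum to at most $2|A|$. Assumption 3, Itô's formula and Fatou's lemma give
$$P_t\Phi^A\le e^{-t/\Lambda}\Phi^A+2|A|\Lambda^2,\qquad\sup_t\mathbb E\Phi^A(Z(t))\le C .\tag{4}$$

**Tame and small functions.** A function is *tame* near $A$ if it depends only on coordinates within $G$-distance $C$ of $A$ and is bounded by $C(1+\|z\|)^C$. Then $|\varphi|^p\le C_p\Phi^A$ for every $p>0$. Words with at most seven generators are tame. So are $\beta_j$, $v_j$, $\Omega_{ij}$, $\partial_jV$ and their derivatives, to the orders allowed by Assumption 1.

For $\eta\le1$, a tame function is *$\eta$-small* if
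$$|\varphi(z)|\le C\eta^{1/11}e^{\|z\|/11}(1+\|z\|)^C .$$
Smallness is preserved by bounded sums, by multiplication with tame functions, and by shrinking coordinates towards zero. Every tame $\varphi$ with $|\varphi|_*\le\eta$ is $\eta$-small.

On a unit cube we have the Landau–Kolmogorov inequality
$$\|\varphi\|_{C^{10}}\le C\|\varphi\|_{C^0}^{1/11}\|\varphi\|_{C^{11}}^{10/11}.$$
Hence, if $\varphi$ is $\partial_ia_j$ or $\Omega_{ij}$ and $|\varphi|_*\le\eta$, all derivatives of $\varphi$ up to order ten are $\eta$-small.

**Lemma A.1 (Reaching a cube).** *Let $|A|\le M$ and $\Phi^A(z)\le M$. Let $E\subset[-M,M]^A$ be a cube of side at least $1/M$. Then $\mathbb P_z(Z_A(1)\in E)\ge c_M$.*

*Proof.* Let $y$ be the centre of $E$. Let $\mathbb Q$ be the law on $[0,1]$ of the SDE started at $z$ in which $f_l$ is replaced by $\kappa(y_l-z_l)$ for $l\in A$. For such $l$,
$$\mathbb E_{\mathbb Q}(Z_l(t)-y_l)^2\le e^{-2\kappa t}(z_l-y_l)^2+\Lambda^2/(2\kappa).$$
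So $\mathbb Q(Z_A(1)\in E)\ge\frac12$ for a large $\kappa=\kappa(M)$.

Put $\Psi=\sum_l(2k)^{-d_G(l,A)}z_l^2\le2\Phi^A$. Each drift grows at most linearly in its family, so the modified generator maps $\Psi$ to at most $C_M(1+\Psi)$. Hence $\mathbb E_{\mathbb Q}\Psi(Z(t))\le C_M$ for $t\le1$. Girsanov's theorem gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_z)=\frac12\mathbb E_{\mathbb Q}\int_0^1\sum_{l\in A}\frac{(\kappa(y_l-Z_l)-f_l)^2}{a_l}\,dt\le C_M .$$
The claim follows from the data-processing bound, valid for every event $\mathcal E$:
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .\tag{5}$$
∎

### A.2 Proof of Theorem 4.1

We compare two ways of summing the cost of resampling. Write $B_r=B_r(\Gamma)$.

**Step 1: choosing a scale.** Let $U$ be a large integer and $R=2^U$. Call $j$ *ambiguous* at scale $r$ if two members of $F_j$ have $\Gamma$-distance in $(r,2r]$. Among the scales $r=2,4,\dots,2^U$, a vertex of $B_1$ is ambiguous at most $(k+1)^2$ times. A vertex outside $B_1$ is never ambiguous. We can therefore fix a scale $r$ at which the number of ambiguous vertices satisfies
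$$n_{\rm amb}\le(k+1)^2|B_1|/U .\tag{6}$$

For a set $A$, let $\mathcal P(A)$ be its partition into the connected components of the relation $d_\Gamma\le r$ on $A$. Vertices in different classes form $\eta$-quiet pairs.

If $j$ is unambiguous, the relation is transitive on $F_j$, by the triangle inequality. In that case $\mathcal P(A)$ is the restriction of $\mathcal P(F_j)$ for every $A\subset F_j$.

**Step 2: resampling.** Let $A$ be contained in a family. Take one independent copy of the whole process $Z$ for each class of $\mathcal P(A)$. Let $Z^A$ be the process indexed by $A$ that reads each class from its own copy. By Step 1,
$$\text{if $j$ is unambiguous and $A\subset F_j$, then }(Z^{F_j})_A\text{ has the law of }Z^A .\tag{7}$$

Fix an auxiliary horizon $t\ge2$, unrelated to the data. For a one-form $\chi=\sum_{l\in A}\chi_l\,dz_l$ and a function $h$, both in the coordinates $A$, define
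$$\mathcal S_A(\chi,h)=\frac1t\,\mathbb E\Big[\int_0^t\chi\circ dZ_A-\int_0^th(Z_A)\,du\Big]-\frac1t\,\mathbb E\Big[\int_0^t\chi\circ dZ^A-\int_0^th(Z^A)\,du\Big].$$
This is linear in $(\chi,h)$, and vanishes if $\mathcal P(A)$ has at most one class.

Let $x$ be $Z_A$ or $Z^A$, and let $Z^{(l)}$ be the copy that supplies coordinate $l$. Distinct coordinates of $x$ have zero covariation. Therefore
$$\mathbb E\int_0^t\chi\circ dx=\mathbb E\int_0^t\sum_{l\in A}\Big[\chi_l(x)f_l(Z^{(l)})+\tfrac12\partial_l\chi_l(x)\,a_l(Z^{(l)})\Big]du .\tag{8}$$
Together with (4) and Cauchy–Schwarz, this gives the first two bounds below. The third is the Stratonovich chain rule.

- (a) If $h$, the $\chi_l$ and their first derivatives $\partial_p\chi_l$ are tame, then $|\mathcal S_A(\chi,h)|\le C$.
- (b) If they are $\eta$-small, then $|\mathcal S_A(\chi,h)|\le C\eta^{1/11}$.
- (c) If $\phi$ is tame and $C^3$, then $|\mathcal S_A(d\phi,0)|\le C/t$.

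**Step 3: double counting.** Let $\pi_B$ set the coordinates outside $B$ to zero. For a function or differential form $\chi$, define its anchored components by
$$\chi_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\pi_B^*\chi .$$
This operation commutes with $d$, and $\chi_A$ involves only the coordinates $A$. If $\chi$ involves only the coordinates $F$, then $\chi_A=0$ for $A\not\subset F$, and $\chi=\sum_{A\subset F}\chi_A$.

Put $\omega_j=\beta_j\,dz_j$ and $\omega=\sum_j\omega_j$, and define
$$\Xi_j=\sum_{A\subset F_j}\mathcal S_A\big((\omega_j)_A,(v_j)_A\big).$$
By linearity,
$$\sum_j\Xi_j=\sum_A\mathcal S_A(\omega_A,V_A),\tag{9}$$
where $A$ runs over the sets contained in some family.

**Step 4: the left side of (9) is large.** By (a), $|\Xi_j|\le C$ for all $j$. If $j$ is unambiguous, (7) gives $\Xi_j=\mathcal S_{F_j}(\omega_j,v_j)$. This is zero when $j\notin B_r$.

Now let $j\in B_r$ be unambiguous. Write $x=Z^{F_j}$, and let $Z$ be the copy that supplies coordinate $j$. Substituting $f_j=a_j\beta_j$ in (8) gives
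$$\Xi_j=\frac1{2t}\,\mathbb E\int_0^t\Big[a_j(Z)\big(\beta_j(x)-\beta_j(Z)\big)^2-\big(a_j(Z)-a_j(x)\big)\big(\partial_j\beta_j+\beta_j^2\big)(x)\Big]du .\tag{10}$$
The vectors $x$ and $Z_{F_j}$ differ only in coordinates $l$ outside the class of $j$. For these, $\partial_la_j$ is $\eta$-small. By the mean value theorem and (4), the second term contributes at most $C\eta^{1/11}$ in absolute value.

Some parent $i$ lies outside the class of $j$. Let $z^*$ be the point that Assumption 2 provides for the edge $i\to j$. Since $|\partial_ia_j(z^*)|\le\eta e^\Lambda$, we have $|\partial_i\beta_j(z^*)|\ge c$ once $\eta$ is small. The derivative bounds then give two cubes $E_0,E_1\subset\mathbb R^{F_j}$ near $z^*$ such that:

- they have side $c$ and are translates of each other in direction $i$;
- any value of $\beta_j$ on $E_0$ differs by at least $c$ from any value on $E_1$.

For $u\ge1$, each copy lies in a prescribed one of these cubes at time $u$ with probability at least $c$. This follows from Lemma A.1, (4) and Markov's inequality at time $u-1$. If $Z$ lies in $E_0$ and all other copies lie in $E_1$, then $x\in E_1$. By independence, this event has probability at least $c^{k+1}$. Hence (10) gives $\Xi_j\ge c$ for small $\eta$. Summing over $j$,
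$$\sum_j\Xi_j\ge c|B_r|-Cn_{\rm amb}.\tag{11}$$

**Step 5: the right side of (9) is small.** A set $A$ contributes only if $\mathcal P(A)$ has at least two classes. Then $A\subset F_j$ for some $j\in B_1$, so there are at most $2^{k+1}|B_1|$ such sets. Fix one.

Choose $i,l\in A$ in different classes. The function $V_A$ is a signed sum of double differences in $(z_i,z_l)$. Each is a double integral of $\partial_i\partial_lV$, so $V_A$ is $\eta$-small.

For distinct $p,q\in A$, the corresponding coefficient of $d\omega_A$ is
$$(d\omega_A)_{pq}=\sum_{\{p,q\}\subset B\subset A}(-1)^{|A\setminus B|}\,\Omega_{pq}\circ\pi_B .$$
If $p,q$ lie in different classes, each summand and its first derivatives are $\eta$-small. If they lie in the same class, choose $l$ in another class, and pair each $B\not\ni l$ with $B\cup\{l\}$. Up to sign, each pair contributes
$$\int_0^{z_l}\partial_l\Omega_{pq}(\pi_Bz+ue_l)\,du .$$
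Now $\partial_l\Omega_{pq}=\partial_p\Omega_{lq}-\partial_q\Omega_{lp}$, and both $\{l,p\}$ and $\{l,q\}$ are quiet. So in either case $(d\omega_A)_{pq}$ and its first derivatives are $\eta$-small.

The Poincaré homotopy formula gives $\omega_A=d\phi+\chi$, where
$$\phi(z)=\int_0^1\sum_pz_p(\omega_A)_p(uz)\,du,\qquad\chi_q(z)=\int_0^1u\sum_pz_p(d\omega_A)_{pq}(uz)\,du .$$
Here $\phi$ is tame and $C^3$, while the $\chi_q$ and their first derivatives are $\eta$-small. By (b) and (c),
$$\sum_A\mathcal S_A(\omega_A,V_A)\le C\big(\eta^{1/11}+1/t\big)|B_1| .\tag{12}$$

**Step 6: conclusion.** Combine (6), (9), (11) and (12), and let $t\to\infty$:
$$|B_R|\le|B_r|\le C\big(\eta^{1/11}+1/U\big)|B_1| .$$
Choose $\eta$ small and $U$ large. ∎

### A.3 Correctness of the tests

Each screening test or comparison concerns a set $A$ of at most $2k+3$ vertices. A block is *good* for $A$ if $\Phi^A\le M_0$ at its start, where $M_0$ comes from the next lemma.

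**Lemma A.2 (Majority vote).** *There is $M_0$ such that the following holds for all large $N$. Suppose each good block votes wrongly with probability at most $0.1$, given the past. Then the majority of $n$ blocks is wrong with probability at most $Ce^{-n/50}$.*

*Proof.* Let $\Phi_{(b)}$ be the value of $\Phi^A$ at the start of block $b$. Put $C_1=2(2k+3)\Lambda^2$ and $\nu_b=e^{-N/\Lambda}+C_1/\Phi_{(b)}$. By (4), the sequence $\Phi_{(m)}\prod_{b<m}\nu_b^{-1}$ is a supermartingale. Since $\Phi^A\ge1$, we get $\mathbb E\prod_{b<n}\nu_b^{-1}\le C$.

Always $\nu_b\le\bar\nu:=1+C_1$. For large $M_0$ and $N$, a block that is not good has $\nu_b\le(e\bar\nu)^{-10}$. If there are at least $n/10$ such blocks, the product is at least $e^n$. This has probability at most $Ce^{-n}$.

By the Azuma–Hoeffding inequality, more than $n/5$ good blocks vote wrongly with probability at most $e^{-n/50}$. ∎

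Now consider one good block, conditioned on the past. Write
$$\langle\varphi\rangle=N^{-1}\sum_{m=1}^N\varphi(Z(m)).$$
By (4), $\mathbb E\Phi^A(Z(t))\le C$ throughout the block, uniformly in $N$.

**Lemma A.3 (Coverage).** *For each $\eta>0$ there is $\gamma(\eta)>0$ such that the following holds for all large $N$. If $\varphi$ and its first derivatives are tame near $A$ and $|\varphi|_*\ge\eta$, then $\langle\varphi^2\rangle\ge3\gamma(\eta)$ with probability at least $0.98$.*

*Proof.* Polynomial growth gives a point with $\|z\|\le C_\eta$ and $|\varphi(z)|\ge\eta/2$. So $|\varphi|\ge\eta/4$ on a cube of side $c_\eta$ in the coordinates on which $\varphi$ depends.

By Markov's inequality there is a constant $M_1$ such that, with probability $0.99$, we have $\Phi^A(Z(m-1))\le M_1$ for at least half the indices $m$. At each such index, Lemma A.1 puts $Z(m)$ in the cube with conditional probability at least $c_\eta$. The number of visits minus the sum of their conditional probabilities has mean zero and variance at most $N$. Chebyshev's inequality finishes the proof. ∎

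**Lemma A.4 (Estimating words).** *Let $w$ be a word with $r\le6$ generators in coordinates from $A$. Let $\varphi$ be bounded and $\Delta\le1/12$. Then*
$$\mathbb E\Big|\frac1N\sum_{m=1}^N\varphi(Z(m))Y_m^w-\langle\varphi w\rangle\Big|\le C\sup|\varphi|\,\big(\Delta+\Delta^{-6}N^{-1/2}\big).$$

*Proof.* By the Markov property, the conditional mean of $\Delta^rY_m^w$ at time $m$ is
$$p_0(P_\Delta-1)p_1\cdots(P_\Delta-1)p_r1,\tag{13}$$
evaluated at $Z(m)$.

Write $O(\Delta^b)$ for a function bounded by $C_\vartheta\Delta^b(\Phi^A)^\vartheta$ for every $\vartheta\in(0,1]$. This class is preserved by multiplication with the $p_u$. It is also preserved by $P_t$, by (4) and Jensen's inequality. If $w'$ is a word with $b\le r$ generators, iterating Dynkin's formula gives
$$(P_\Delta-1)w'=\sum_{u=1}^{r-b}\frac{\Delta^u}{u!}\mathcal L^uw'+O(\Delta^{r-b+1}).$$
This involves words with at most seven generators, and hence at most twelve derivatives of $f$ and $g$.

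Expand (13) from the right in this way. Every factor $P_\Delta-1$ adds at least one power of $\Delta$ to the explicit terms. So (13) equals $\Delta^rw+O(\Delta^{r+1})$, which accounts for the term $C\Delta$.

Finally, $Y_m^w$ is determined by time $m+1$ and has second moment at most $C\Delta^{-12}$. The centred summands are therefore martingale differences, which gives the other term. ∎

**Measurement noise.** For $l\in A$, Assumption 4 and (4) give
$$\mathbb E|\hat Z_l(t)-Z_l(t)|^2\le C\delta^{1/2}.$$
Once $\Delta$, $N$ and the dictionary are fixed, each block statistic is one of finitely many continuous functions of finitely many values $Z_l(t)$. These values are uniformly tight. So as $\delta\to0$, replacing $Z$ by $\hat Z$ changes the statistic by an amount that tends to zero in probability, uniformly over our systems. For small $\delta$, only observations from within the block are used.

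Combining this with Lemma A.4 gives:

> **(E)** Fix the dictionary and a tolerance. Choose $\Delta$ small, then $N$ large, then $\delta$ small. With probability at least $0.98$, any given block statistic is within the tolerance of its *ideal value*, obtained by using the true states and replacing each $Y_m^w$ by $w(Z(m))$.

**Lemma A.5 (Screening).** *Fix $\eta\in(0,1]$. For suitable parameters, the following hold except with probability $CD^2e^{-n/50}$:*

1. *Every edge $\{i,j\}$ of $H$ has $d_G(i,j)\le2$.*
2. *Every pair at $H$-distance greater than $2$ is $\eta$-quiet.*

*Proof.* If $p\neq l$ are not adjacent in $G$, then $J_p$ commutes with $a_l$, $J_l$ and $\mathcal L_l$. Hence $d_G(i,j)>2$ implies $Q_1=Q_2=Q_3=0$. All three ideal values are then zero.

For the second claim, we will choose $\eta_1\le\eta_2\le\eta_3=\eta$. Call a pair of distinct vertices *weak* if $\sigma_1\le\eta_1$ and $\sigma_2\le\eta_2$. Put $\Pi_l=\partial_l+\beta_l$ and $\mathcal K_l=\frac12a_l\Pi_l^2$. Then
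$$J_l=a_l\Pi_l,\qquad[\Pi_p,\Pi_l]=\Omega_{pl},\qquad\mathcal L=\sum_l\mathcal K_l-V .$$
We consider three situations.

*Situation 1: $\sigma_1>\eta_1$.* In one of the two orders, $q_1=w_1^2$ with $w_1=a_i\partial_ia_j$ and $|w_1|_*\ge c\eta_1$.

*Situation 2: $\sigma_1\le\eta_1$ and $\sigma_2>\eta_2$.* We have
$$Q_2=a_ia_j\Omega_{ij}+a_i(\partial_ia_j)\Pi_j-a_j(\partial_ja_i)\Pi_i .$$
So $q_2-w_2^2$ is $\eta_1$-small, where $w_2=a_ia_j\Omega_{ij}$ and $|w_2|_*\ge c\eta_2$.

*Situation 3: $\sigma_3>\eta_3$, the pair $\{i,j\}$ is weak, and every other vertex forms a weak pair with $i$ or with $j$.* Call an operator *negligible* if each term of its coefficients contains a factor $\partial_pa_l$ or $\Omega_{pl}$, possibly differentiated, for a weak pair $\{p,l\}$. For a weak pair, $[J_p,J_l]$ and $[J_p,\mathcal K_l]$ are negligible.

At most $k+1$ indices $l$ have $[J_j,\mathcal K_l]\ne0$. For each of them, $[J_i,[J_j,\mathcal K_l]]$ is negligible. This is immediate if $\{j,l\}$ is weak. Otherwise $\{i,l\}$ is weak, and we use the Jacobi identity
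$$[J_i,[J_j,\mathcal K_l]]=[[J_i,J_j],\mathcal K_l]+[J_j,[J_i,\mathcal K_l]] .$$
Moreover,
$$[J_i,[J_j,V]]=a_ia_j\partial_i\partial_jV+a_i(\partial_ia_j)\partial_jV .$$
Thus $Q_3$ is $w_3=-a_ia_j\partial_i\partial_jV$ plus a negligible operator. No factor in $Q_3^21$ is differentiated more than eight times. So $q_3-w_3^2$ is $\eta_2$-small, and $|w_3|_*\ge c\eta_3$.

Set $\gamma_s=\gamma(c\eta_s)$. Choose $\eta_2$ so that $\eta_2^{1/11}/\gamma_3$ is small, and then $\eta_1$ so that $\eta_1^{1/11}/\gamma_2$ is small. In Situation $s$, Lemma A.3 and Markov's inequality give $\langle q_s\rangle\ge2\gamma_s$ with probability at least $0.97$.

Apply (E) with tolerance $\min_s\gamma_s/2$, then Lemma A.2 and a union bound. Outside an event of the stated probability, no test fires when $d_G(i,j)>2$, and test $s$ fires in Situation $s$.

The first claim follows. Every non-edge of $H$ is weak, by Situations 1 and 2. If $d_H(i,j)>2$, then $i$ and $j$ are neither adjacent nor have a common neighbour in $H$. So $\sigma_3>\eta$ would put the pair in Situation 3, which is impossible. ∎

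**The dictionary.** There is $\Lambda'=\Lambda'(k,\Lambda)$ such that $f_j$ and $a_j$ are $\Lambda'$-Lipschitz and bounded by $\Lambda'$ at the origin. Fix $\xi>0$. For each number of arguments up to $k+1$, take the functions
$$\varphi(z)=\min_y\big(b_y+\Lambda'\|\bar z-y\|\big)\qquad\text{with }|\varphi(0)|\le\Lambda'+1 .$$
Here $\bar z$ is $z$ clipped to a large box, $y$ runs over a fine grid in the box, and each $b_y$ lies in a fine finite grid of values. For suitable grids, every possible $w\in\{f_j,a_j\}$ has an approximant with $|(\varphi-w)^2|_*\le\xi$. The Lipschitz and growth constants of these functions do not depend on $\xi$. Lemma A.3 applies to $\varphi-w$, since its proof uses only a local Lipschitz bound.

Call a candidate $(S,\varphi,\psi)$

- *accurate* if $|(\varphi-f_j)^2|_*\le\xi$ and $|(\psi-a_j)^2|_*\le\xi$;
- *inaccurate* if $|\varphi-f_j|_*>\varepsilon$ or $|\psi-a_j|_*>\varepsilon$.

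For each parent $i$ of $j$, one of $f_j,a_j$ differs by at least $c$ at two points of norm at most $\Lambda+1$ that differ only in coordinate $i$. After decreasing $\varepsilon$ if necessary, every candidate whose set omits a parent is therefore inaccurate.

**Lemma A.6 (Comparisons).** *For suitable parameters, the following holds except with probability $C_\varepsilon D^{2k+3}e^{-n/50}$. For every $j$, no accurate candidate is beaten, and every accurate candidate beats every inaccurate one.*

*Proof.* The ideal value of $\ell(c')-\ell(c)$ is $e(c')-e(c)$, where
$$e(S,\varphi,\psi)=\big\langle(\varphi-f_j)^2+(\psi-a_j)^2\big\rangle\ge0 .$$
Put $\gamma_0=\gamma(\varepsilon)$, which does not depend on $\xi$. By Lemma A.3, an inaccurate candidate has $e\ge3\gamma_0$ with probability at least $0.98$. An accurate candidate has $\mathbb Ee\le C\xi$. For small $\xi$ it therefore has $e\le\gamma_0/2$ with probability at least $0.99$.

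Apply (E) with tolerance $\gamma_0/2$, then Lemma A.2, and take a union bound over $j$ and all pairs of candidates. ∎

### A.4 Proof of Theorem 4.2

Take $\eta$ and $R$ from Theorem 4.1 with $\rho=1/(2k+2)$. Choose the thresholds and the dictionary as in Lemmas A.5 and A.6. Then choose $\Delta$, $N$ and $\delta$, in this order, to serve both lemmas. For $n=\lceil C_\varepsilon\log(D/\alpha)\rceil$, both conclusions hold with probability at least $1-\alpha$. They cover all pairs of candidates, so the adaptive choice of comparisons causes no difficulty. We work on this event.

The graph $H$ has degree at most $k^2$, so the algorithm does not abort. At the start of a round, let
$$W=\{j:S_j\ne\mathrm{pa}(j)\}.$$
A popular vertex belongs to at least $2k+1$ sets $S_j$ of other vertices, and at most $k$ of these have $j\notin W$. Since $|S_j|\le k+1$, there are at most $|W|$ popular vertices.

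A vertex of $B_1(\Gamma)$ either belongs to $W$ or is a child of a different, popular vertex. Hence
$$|B_1(\Gamma)|\le(k+1)|W| .$$
Since $\Gamma\supset H$, all pairs at $\Gamma$-distance greater than $2$ are $\eta$-quiet. Theorem 4.1 gives $|B_R(\Gamma)|\le|W|/2$.

If $j\notin B_R(\Gamma)$, the candidates for $j$ include an accurate one with set exactly $\mathrm{pa}(j)$. It is unbeaten, and it beats all inaccurate candidates. The selected candidate is therefore not inaccurate, and its set contains $\mathrm{pa}(j)$. By minimality, its set equals $\mathrm{pa}(j)$.

So each round at least halves $|W|$. In the last round $|B_R(\Gamma)|<1$, and every output has the stated properties.

It remains to count operations. Each block uses boundedly many observations, and screening costs $O(D^2n)$. Unless the algorithm aborts, $\Gamma$ has degree at most $k^2+3k+1$. Each vertex then has boundedly many candidates, and a round costs $O(Dn)$. The total is $O(D^2n+Dn\log D)=O(D^2n)$. ∎

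### A.5 Lower bounds and the stability criterion

**Condition (3) implies Assumption 3.** Let $h(x)=x\sinh x$, so that $h(x)\ge\cosh x-1$. Distinguishing whether $|y|\le|x|+M$ shows that
$$|y|\,|\sinh x|\le h(x)+M|\sinh x|+e^{-M}h(y).$$
With (3), this gives
$$\mathcal L\cosh z_j\le C_{M,b,\lambda,\mu}-\tfrac12(\lambda-\mu)h(z_j)+\mu e^{-M}\sum_{i\in F_j\setminus\{j\}}h(z_i).$$
Choose $M$ with $2k^2\mu e^{-M}\le(\lambda-\mu)/4$. Then
$$\Phi_j=2\sum_i(2k)^{-d_G(i,j)}\cosh z_i$$
satisfies Assumption 3 after enlarging $\Lambda$. ∎

**Proof of Proposition 4.3.** Take $g=1$ and $Z(0)=0$. Under $\mathbb P_0$ let $f(z)=-z$. Under $\mathbb P_i$, for $1\le i<D$, add $\tanh z_i$ to $f_D$. These systems satisfy Assumptions 1–3 and have distinct graphs. Girsanov's theorem gives $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le T/2$.

For some $i$, the procedure returns the graph of $\mathbb P_i$ with $\mathbb P_0$-probability at most $\alpha/(D-1)$. It does so with $\mathbb P_i$-probability at least $\frac12$. Inequality (5) gives the claim. ∎

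**Proof of Proposition 4.4.** Let $\mathsf N$ and $\mathsf n$ be the standard normal distribution function and density. For each $k$-subset $S\subset\{1,\dots,D-1\}$, take $g=1$, $f_i=-z_i$ for $i<D$, and
$$f_D(z)=-z_D+\cos\Theta_S(z),\qquad\Theta_S(z)=2\pi\sum_{i\in S}\mathsf N(z_i)\pmod{2\pi}.$$
Assumption 1 and (3) hold. As $z_i$ ranges over $[-1,1]$, the phase moves by more than $\pi$. So each edge $i\to D$ has strength at least $2\pi\mathsf n(1)>1$, and Assumption 2 holds.

In the Euler SEM, the first $D-1$ coordinates are independent standard Gaussians at all times, and
$$X_D(t+1)=\cos\Theta_S(X(t))+\zeta_D(t).$$
The phases $\Theta_S(X(t))$ are uniform, and are pairwise independent for distinct sets $S$.

Let $\bar p$ be the marginal density of $X_D$, which does not depend on $S$. Let $\mathbb P_0$ be the law of a window in which the values of $X_D$ are instead independent draws from $\bar p$. The likelihood ratio is
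$$r_S=\prod_{t=1}^{w-1}\frac{\mathsf n\big(X_D(t+1)-\cos\Theta_S(X(t))\big)}{\bar p(X_D(t+1))}.$$
By pairwise independence, the functions $r_S-1$ are orthogonal in $L^2(\mathbb P_0)$. Jensen's inequality for $1/\bar p$ and the identity
$$\int\frac{\mathsf n(y-m)^2}{\mathsf n(y-m')}\,dy=e^{(m-m')^2}$$
give $\mathbb E_0r_S^2\le e^{4w}$. By Bessel's inequality, the mean of any query differs from its $\mathbb P_0$-mean by more than $\tau$ for at most $e^{4w}\tau^{-2}$ sets $S$.

Fix the algorithm's internal randomness, and answer with the $\mathbb P_0$-mean whenever this is allowed. All but $qe^{4w}\tau^{-2}$ sets $S$ then produce the same transcript, and the output is correct for at most one of them. ∎
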